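\documentclass[12pt]{article}

\usepackage{amstext,amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Remark}[theorem]{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Coercive inequalities at every coupling for heat kernel Gibbs measures on products of Heisenberg groups.}
\author{Claude}
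\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study lattice spins in the Heisenberg group whose phase and interaction are both given by a heat kernel, the analogue of the massive Gaussian free field. For every dimension, positive mass and coupling, we prove a volume independent Spectral Gap inequality, in which the sub-gradient is supplemented by a weighted central derivative. The proof rests on a hidden convexity: on any finite graph, a Fourier transform in the centre turns the model into a log-concave measure. For elliptic heat kernels we also obtain a Log-Sobolev inequality for functions of one horizontal coordinate field, and here the mass may vanish in dimension three or more. In contrast, for the hypoelliptic kernel and a large ratio of coupling to mass, the Log-Sobolev inequality with the sub-gradient alone does not hold uniformly in the volume.
\end{abstract}

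\section{Introduction}
Suppose that a measure on the Heisenberg group satisfies a coercive inequality, and that copies of it are coupled along the edges of a lattice. Papageorgiou \cite{Pa} asks when the resulting Gibbs measure inherits the inequality, and gives a criterion for weak coupling. Here we take up the question at arbitrary coupling, for an interaction which uses the group law. We begin with the one site theory, and then describe the spin system and the earlier work on it.

\subsection{Heat kernels on the Heisenberg group.}

\noindent\textbf{\textit{The group.}} We write points of $\HH=\RR^3$ as $\sigma=(a,b,z)$, with
$$\sigma\sigma'=\big(a+a',\,b+b',\,z+z'+\tfrac12(ab'-ba')\big).$$
The left invariant fields are $X_1=\partial_a-\frac b2\partial_z$, $X_2=\partial_b+\frac a2\partial_z$ and $X_3=\partial_z$, and $\nabla=(X_1,X_2)$ is the sub-gradient. We call $a,b$ the horizontal coordinates. Let $d(\sigma,\sigma')=d(\sigma^{-1}\sigma')$ be the Carnot-Carath\'eodory distance. It is homogeneous for the dilations $\delta_R(a,b,z)=(Ra,Rb,R^2z)$, and $d(\sigma)$ is smooth off the $z$-axis. A horizontal curve whose direction turns at a constant rate, by a total angle less than $2\pi$, is length minimizing (see \cite{Mo}).

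\medskip
\noindent\textbf{\textit{The heat kernels.}} For $\kappa\geq0$, let $p_t$ be the heat kernel of $\frac12(X_1^2+X_2^2+\kappa X_3^2)$. It is the density at time $t$ of
$$\Big(a,\ b,\ \tfrac12\textstyle\int(a\,db-b\,da)+\sqrt\kappa\,W\Big),$$
where $a,b,W$ are independent Brownian motions. The kernel is called hypoelliptic if $\kappa=0$ and elliptic if $\kappa>0$.

We use three classical facts. First, for $\kappa=0$, L\'evy's area formula (see \cite{Ga}) reads
\begin{equation}\label{levy}
\int e^{isz}p_t(a,b,z)\,dz=\frac1{2\pi r_t(s)}\exp\Big(-\frac{\cosh(ts/2)}{2r_t(s)}(a^2+b^2)\Big),\qquad r_t(s)=\int_{-t/2}^{t/2}e^{s\xi}d\xi .
\end{equation}
Second, for every $\kappa\geq 0$ and $t>0$ there is a constant $C$ such that
\begin{equation}\label{gauss}
C^{-1}e^{-Cd(\sigma)^2}\leq p_\tau(\sigma)\leq C\qquad\text{for }t/2\leq\tau\leq t
\end{equation}
(see \cite[Chapter IV]{V-SC-C}). Third, for $\kappa=0$, scaling and the small time asymptotics of \cite{Le} give
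\begin{equation}\label{leandre}
\lim_{R\to\infty}R^{-2}\log p_t(\delta_R\sigma)=-\frac{d(\sigma)^2}{2t}\qquad\text{locally uniformly in }\sigma.
\end{equation}

\medskip
\noindent\textbf{\textit{One site inequalities.}} The hypoelliptic heat kernel measure satisfies the Spectral Gap inequality for the sub-gradient \cite{D-M}. It also satisfies the Log-Sobolev inequality
$$\Ent(f^2)\leq C\,\EE|\nabla f|^2\eqno{\rm(LS2)}$$
by \cite{Li} (see also \cite{B-B-B-C} and \cite{H-Z}). Here $\Ent(g)=\EE\, g\log(g/\EE g)$. Bonnefont, Chafa\"i and Herry \cite{B-C-H} proved a variant whose right hand side also contains $|X_3f|^2$, with a weight of order $1+d^2$. Our Spectral Gap inequality has a right hand side of this kind.

\subsection{Infinite dimensional setting.}

\textit{The local specification.} The spins are $\sigma_i=(a_i,b_i,z_i)$, $i\in\ZZ^n$. Fix a coupling $J>0$ and a mass $m\geq0$. For $\Lambda\subset\subset\ZZ^n$ and $\omega\in\HH^{\ZZ^n}$ let
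\begin{equation}\label{spec}
\EE^{\Lambda,\omega}(d\sigma_\Lambda)=\frac1{Z^{\Lambda,\omega}}\prod_{i\in\Lambda}p_{1/m}(\sigma_i)\prod_{\substack{\{i,j\}:\ i\sim j\\ \{i,j\}\cap\Lambda\neq\emptyset}}p_{1/J}(\sigma_i^{-1}\sigma_j)\,d\sigma_\Lambda ,
\end{equation}
where $\sigma=\omega$ outside $\Lambda$, and the first product is omitted if $m=0$. For $\kappa=0$, the phase and the interaction behave at large distances like $\frac m2d(\sigma_i)^2$ and $\frac J2d(\sigma_i,\sigma_j)^2$. We write $\nu_\Lambda$ for \eqref{spec} when every $\omega_j$ is the identity. A Gibbs measure is a probability measure $\nu$ with $\nu\EE^{\Lambda,\cdot}=\nu$ for every finite $\Lambda$.

\textit{The functions.} We write $X^i_k$ and $\nabla_i$ for derivatives in $\sigma_i$. A test function is a smooth function $F$ of finitely many spins such that $F$, $\nabla_iF$ and $(1+d(\sigma_i))X_3^iF$ are bounded.

\textit{General graphs.} Let $(V,E)$ be a finite connected graph, possibly with multiple edges, with a root $o$ and edge lengths $t_e>0$. We orient each edge from $e^-$ to $e^+$, write $\nabla_ef=f(e^+)-f(e^-)$, and put
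\begin{equation}\label{nu}
\nu(d\sigma)\propto\prod_{e\in E}p_{t_e}(\sigma_{e^-}^{-1}\sigma_{e^+})\prod_{i\neq o}d\sigma_i,\qquad \sigma_o=(0,0,0).
\end{equation}
The measure $\nu_\Lambda$ has this form. The complement of $\Lambda$ is collapsed to $o$ and the \textit{lattice edges} have length $1/J$. If $m>0$, a \textit{mass edge} of length $1/m$ runs from $o$ to each $i\in\Lambda$.

Let $\Gamma$ be the metric graph in which $e$ is an interval of length $t_e$. Let $H$ be the Hilbert space of absolutely continuous functions on $\Gamma$ with $f(o)=0$ and $|f|^2=\int_\Gamma f'^2<\infty$. Its reproducing kernel $G$ is the Green function. We set
$$\rho=\sup_{x\in\Gamma}G(x,x),\qquad G[\xi]=\sum_{i,j\in V\setminus\{o\}}G(i,j)\xi_i\xi_j .$$
Since $G(x,x)$ is the effective resistance between $x$ and $o$, for $\nu_\Lambda$ we have
\begin{equation}\label{rho}
\rho\leq\frac1m+\frac1J\ \text{ and }\ G[\xi]\leq\frac1m\sum_i\xi_i^2\quad(m>0),\qquad\quad \rho\leq \frac{C_n}{J}\quad(m=0,\ n\geq3).
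\end{equation}

\medskip
\noindent\textbf{\textit{Earlier results.}} For Heisenberg spins, $q$ Log-Sobolev inequalities in infinite volume were obtained in \cite{I-P1} for quadratic interactions, and in \cite{I-P2} and \cite{K-P} for interactions of higher growth. In \cite{Pa} the lattice is $\ZZ$ and the inequality need not hold uniformly in the boundary condition, but it is assumed for the five site marginals of the Gibbs measure. Spectral Gap inequalities on nilpotent groups are treated in \cite{BD-Q-Z-Z}. All these results require a small coupling.

For real spins, strong coupling can be handled by convexity (see \cite{B-G-L}) or, on $\ZZ$, by one dimensional mixing \cite{Z}. If $\HH$ is replaced by an abelian group $\RR^k$, then \eqref{spec} is Gaussian and $m>0$ gives (LS2) for every $J$. On $\HH$ the curvature criterion already fails for one site. We find convexity in a dual variable instead. The idea of looking for a convex effective action comes from the work of Spencer and Zirnbauer \cite{S-Z} on the hyperbolic sigma model. That such convexity can be read from the matrix-tree theorem is an observation of Brydges, recorded in \cite{D-S-Z}.

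\section{Main results.}
Our first theorem has no smallness assumption and includes the hypoelliptic kernel.

\begin{theorem}\label{thmSG}
Let $n\geq1$, $m>0$, $J>0$ and $\kappa\geq0$. There is a constant $\mathfrak C=\mathfrak C(n,m,J,\kappa)$ such that, for every $\Lambda\subset\subset\ZZ^n$ and every test function $F$,
\begin{equation}\label{SG}
\Var_{\nu_\Lambda}(F)\leq\mathfrak C\sum_{i\in\Lambda}\nu_\Lambda\Big(|\nabla_iF|^2+\big(1+d(\sigma_i)^2\big)|X_3^iF|^2\Big).
\end{equation}
\end{theorem}

For functions of the horizontal coordinates, \eqref{SG} is the Spectral Gap inequality for the sub-gradient. It also gives $\Var(\sum_{i\in A}f(\sigma_i))\leq C_f|A|$ for every test function $f$ of one spin. Thus the susceptibility is finite at every coupling.

For elliptic kernels the constants are explicit and no mass is needed.

\begin{theorem}\label{thmLS}
Let $\kappa>0$, let $\nu$ be the measure \eqref{nu} on any finite connected graph, and put $\lambda=\rho/\kappa$. Every test function $f$ of $(a_i)$ alone satisfies
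\begin{equation}\label{LS}
\Ent_\nu(f^2)\leq2(1+2\lambda)^2\,\nu\, G[\partial_af].
\end{equation}
Every test function $F$ of $(a_i,b_i)$ alone satisfies
\begin{equation}\label{BL}
\Var_\nu(F)\leq2(1+\lambda)^2\,\nu\big(G[\partial_aF]+G[\partial_bF]\big).
\end{equation}
\end{theorem}

By rotation invariance, $a$ may be replaced in \eqref{LS} by any fixed horizontal direction. Up to the factors involving $\lambda$, these are the inequalities satisfied by the Gaussian free field on the same graph.

\begin{corollary}\label{cor}
Let $J>0$ and $\kappa\geq0$, and assume that $m>0$ or $n\geq3$. The measures $\nu_\Lambda$ are tight, and every limit point $\nu$ as $\Lambda\uparrow\ZZ^n$ is a Gibbs measure. If $m>0$, then $\nu$ satisfies \eqref{SG}. If $\kappa>0$, then $\nu$ satisfies \eqref{LS} and \eqref{BL}, with $G=(m-J\Delta_{\ZZ^n})^{-1}$ and with $\rho$ replaced by its bound in \eqref{rho}.
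\end{corollary}

The next result shows that, unlike in the Gaussian case, (LS2) does not pass from one site to large boxes at every coupling.

\begin{theorem}\label{thmNo}
Let $n\geq1$, $\kappa=0$ and $m>0$, and let $J/m$ be sufficiently large. There is $c>0$ such that, for every cube $\Lambda$ of sufficiently large side $L$, the best constant in
$$\Ent_{\nu_\Lambda}(F^2)\leq C_{LS}\sum_{i\in\Lambda}\nu_\Lambda|\nabla_iF|^2$$
satisfies $C_{LS}\geq cL$.
\end{theorem}

Theorem \ref{thmNo} is proved in Section \ref{secNo}. The other statements follow from four propositions, for which we need some notation.

\medskip
\noindent\textbf{Extension to the metric graph.} Let $\gamma$ be the centred Gaussian measure on $C(\Gamma)$ with Cameron-Martin space $H$. Given its values at the vertices, it consists of independent Brownian bridges. For $a\in C(\Gamma)$ put
$$\bar a_e=\frac1{t_e}\int_ea,\qquad v_e=\kappa t_e+\int_e(a-\bar a_e)^2 .$$
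We replace $z$ by $\zeta=z+ab/2$, so that $X_1=\partial_a$, $X_2=\partial_b+a\partial_\zeta$ and $X_3=\partial_\zeta$. Along Brownian motion on $\HH$ we have $d\zeta=a\,db+\sqrt\kappa\,dW$. Given the path $a$ on $e$, the variables $\nabla_eb$ and $y_e=\nabla_e\zeta-\bar a_e\nabla_eb$ are therefore independent centred Gaussians, with variances $t_e$ and $v_e$. Hence \eqref{nu} is the law of the vertex values under
\begin{equation}\label{ext}
\tilde\nu(da,db,d\zeta)\propto\gamma(da)\prod_ev_e^{-1/2}\exp\Big(-\frac{(\nabla_eb)^2}{2t_e}-\frac{y_e^2}{2v_e}\Big)\prod_{i\neq o}db_i\,d\zeta_i .
\end{equation}
Let $\mu$ be the law of the whole path $a$ under $\tilde\nu$. Let $\mathcal C$ be the class of bounded $C^1$ functions on $C(\Gamma)$ with bounded derivative, and let $Df\in H$ denote the Cameron-Martin gradient. For a function of the vertex values, $|Df|^2=G[\partial_af]$.

\medskip
\noindent\textbf{The dual measure.} A flow $s\in\RR^E$ is regarded as a function on $\Gamma$ which is constant on edges, with norm $\|s\|^2=\sum_et_es_e^2$. We say that $s$ has source $\xi$ if $\sum_es_e\nabla_ef=\sum_{i\neq o}\xi_if(i)$ for all $f\in H$. Let $\cS$ be the space of flows with source zero. For $s\in\cS$ and $a\in C(\Gamma)$, define $K_sa\in H$ by
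$$\langle K_sa,g\rangle=\int_\Gamma s\,a\,g',\qquad g\in H,$$
and let
\begin{equation}\label{pi}
\pi(da,ds)\propto\exp\Big(-\frac\kappa2\|s\|^2-\frac12|K_sa|^2\Big)\gamma(da)\,ds\qquad\text{on }C(\Gamma)\times\cS .
\end{equation}

\begin{proposition}\label{prpDual}
On every finite connected graph and for every $\kappa\geq0$, the measure $\pi$ can be normalised, and its first marginal is $\mu$. Its second marginal is
$$P(ds)\propto \frac{e^{-\kappa\|s\|^2/2}}{\cZ(s)}\,ds,\qquad \cZ(s)=\sum_T\prod_{e\in T}e^{\pm t_es_e/2}\prod_{e\notin T}r_{t_e}(s_e).$$
Here $T$ runs over the spanning trees directed towards $o$, and the sign is $+$ if $T$ traverses $e$ from $e^-$ to $e^+$. The function $\log\cZ$ is convex.
\end{proposition}

For $\kappa>0$ the measure $P$ is thus uniformly log-concave. For $\kappa=0$ it has exponential tails, and a further argument is needed.

\begin{proposition}\label{prpP}
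For the graph of $\nu_\Lambda$ with $m>0$ and $\kappa\geq0$, we have $\Var_P(f)\leq C_P\,P\|\nabla f\|^2$ for all bounded smooth $f$ on $\cS$, with $C_P$ independent of $\Lambda$.
\end{proposition}

\begin{proposition}\label{prpMu}
If $P$ satisfies the Spectral Gap inequality with constant $C_P$, then
$$\Var_\mu(f)\leq(1+\rho C_P)\,\mu|Df|^2,\qquad f\in\mathcal C.$$
If $\kappa>0$, one can take $C_P=1/\kappa$, and moreover $\Ent_\mu(f^2)\leq2(1+2\lambda)^2\mu|Df|^2$.
\end{proposition}

To return to the spins, let $F$ be a test function, written in the coordinates $(a,b,\zeta)$. At each configuration define
\begin{equation}\label{energy}
\cE(F)=\min_{\beta,\iota}\int_\Gamma\big((\beta+\iota a)^2+\kappa\iota^2\big)=\min_{\beta,\iota}\sum_e\big(t_e(\beta_e+\iota_e\bar a_e)^2+v_e\iota_e^2\big),
\end{equation}
where $\beta$ and $\iota$ are flows with sources $\partial_bF$ and $\partial_\zeta F$. Let $(\beta^*,\iota^*)$ be the minimizer.

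\begin{proposition}\label{prpBack}
Assume that $\Var_\mu(f)\leq C_\mu\,\mu|Df|^2$ on $\mathcal C$. Then every test function satisfies
\begin{equation}\label{back}
\Var_\nu(F)\leq(1+2\rho C_0C_\mu)\,\tilde\nu\,\cE(F)+2C_\mu\,\nu\, G[\partial_aF+b\,\partial_\zeta F].
\end{equation}
Here $C_0=1/\kappa$ if $\kappa>0$. If $\kappa=0$, then $C_0=C/\min_et_e$ with a universal constant $C$.
\end{proposition}

These propositions are proved in Sections \ref{secDual} to \ref{secBack}. We now deduce the main results from them.

\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{thmSG}.}} Constants may depend on $n,m,J,\kappa$, but not on $\Lambda$. By \eqref{rho} and Propositions \ref{prpP} and \ref{prpMu}, the constants in \eqref{back} are bounded. Since $|b_i|\leq d(\sigma_i)$, the last term of \eqref{back} is bounded by the right hand side of \eqref{SG}.

In \eqref{energy} choose the flows which equal $\partial_{b_i}F$ and $\partial_{\zeta_i}F$ on the mass edge $e_i$ ending at $i$, and vanish on the lattice edges. With $t=1/m$ this gives
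$$\cE(F)\leq\sum_i\Big(2t|X_2^iF|^2+|X_3^iF|^2\Big(\kappa t+2\int_{e_i}(a-a_i)^2\Big)\Big).$$
Given the spins, the path $a(\tau)$, $0\leq\tau\leq t$, on $e_i$ is the first coordinate of the Brownian bridge on $\HH$ from the identity to $\sigma_i$. For $\tau\leq t/2$, the Markov property and \eqref{gauss} give
$$\tilde\nu\big(e^{a(\tau)^2/2t}\,\big|\,\sigma\big)\leq\frac{\sqrt2\,\sup p_{t-\tau}}{p_t(\sigma_i)}\leq Ce^{Cd(\sigma_i)^2}.$$
For $\tau\geq t/2$ the same bound holds with $a_i-a(\tau)$ in place of $a(\tau)$. By Jensen's inequality and $|a_i|\leq d(\sigma_i)$, we obtain $\tilde\nu(\int_{e_i}(a-a_i)^2\,|\,\sigma)\leq C(1+d(\sigma_i)^2)$. This proves \eqref{SG}.\qed

\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{thmLS}.}} Inequality \eqref{LS} is contained in Proposition \ref{prpMu}. If $\partial_\zeta F=0$, we may take $\iota=0$ in \eqref{energy}, and Thomson's principle gives $\cE(F)\leq G[\partial_bF]$. Now \eqref{BL} follows from \eqref{back} with $C_\mu=1+\lambda$ and $\rho C_0=\lambda$.\qed

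\medskip
\noindent\textit{\textbf{Proof of Corollary \ref{cor}.}} By \eqref{pi}, the measure $\mu$ is a mixture of centred Gaussian measures whose covariances are at most $G$. Hence $\mu(a(x)^2)\leq\rho$ for all $x\in\Gamma$, and $\nu_\Lambda(b_i^2)\leq\rho$ by symmetry. Let $\iota$ be the unit current flow from $o$ to $i$. Given $a$, the variable $\zeta_i=\sum_e\iota_e(y_e+\bar a_e\nabla_eb)$ is centred, with variance at most $\int_\Gamma\iota^2(a^2+\kappa)$. So $\nu_\Lambda(\zeta_i^2)\leq\rho(\rho+\kappa)$, and tightness follows from \eqref{rho}.

The kernels \eqref{spec} preserve bounded continuous local functions, so limit points are Gibbs measures. The Green functions converge pointwise, and all the integrands in \eqref{SG}--\eqref{BL} are bounded, continuous and local. Hence the inequalities pass to the limit.\qed

\section{Log-concavity of the dual measure.}\label{secDual}
\noindent\textit{\textbf{Proof of Proposition \ref{prpDual}.}} We start with the first marginal. The space $H$ is the orthogonal sum of the space $H_0$ of functions which are affine on each edge and the space of functions which vanish at the vertices. Decomposing $g$ accordingly in the definition of $K_s$, we get
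\begin{equation}\label{split}
\kappa\|s\|^2+|K_sa|^2=\sum_ev_es_e^2+\sup_{g\in H_0,\ |g|=1}\Big(\sum_es_e\bar a_e\nabla_eg\Big)^2 .
\end{equation}
The integral over $\zeta$ in \eqref{ext} is the integral of a Gaussian density on $\RR^E$ over a translate of the space of gradients. The annihilator of that space is $\cS$. By Fourier inversion,
$$\int\prod_ev_e^{-1/2}e^{-y_e^2/2v_e}\,d\zeta=c\int_\cS\exp\Big(-\frac12\sum_ev_es_e^2+i\sum_es_e\bar a_e\nabla_eb\Big)ds,$$
where $c$ depends only on the graph. Integrating against $\prod_ee^{-(\nabla_eb)^2/2t_e}db$ produces the last term of \eqref{split}. So the first marginal of \eqref{pi} is proportional to $\mu$. In particular $\pi$ has finite mass.

For the second marginal, let $a,b$ be independent with law $\gamma$. Then
$$\int e^{-|K_sa|^2/2}\gamma(da)=\EE\exp\Big(i\sum_es_e\int_ea\,db\Big).$$
We have
$$\int_ea\,db=\tfrac12\nabla_e(ab)+\tfrac12(a_{e^-}b_{e^+}-b_{e^-}a_{e^+})+A_e,$$
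where $A_e$ is the L\'evy area of the increments along $e$. The first term does not contribute, since $s\in\cS$. Put $u=a+ib$ and $r_e=r_{t_e}(s_e)$, and note that $s_e/2=\sinh(t_es_e/2)/r_e$. Conditioning on the vertex values and using \eqref{levy}, we find that the expectation is a constant multiple of
$$\prod_er_e^{-1}\int e^{-\bar u\cdot Mu/2}\,du,$$
where the real matrix $M$, indexed by $V\setminus\{o\}$, is defined by
\begin{equation}\label{M}
\bar u\cdot Mu=\sum_e\Big(\frac{\cosh(t_es_e/2)}{r_e}|\nabla_eu|^2-\frac{s_e}2\big(\bar u_{e^-}u_{e^+}-\bar u_{e^+}u_{e^-}\big)\Big).
\end{equation}
Its symmetric part is positive definite, so the integral equals $(2\pi)^{|V|-1}/\det M$.

Give $e$ the rate $w_e^+=e^{t_es_e/2}/r_e$ in its own direction and the rate $w_e^-=e^{-t_es_e/2}/r_e$ in the opposite one. By \eqref{M}, the edge $e$ contributes $-w_e^+$ to $M(e^-,e^+)$ and $-w_e^-$ to $M(e^+,e^-)$. The total rate out of a vertex $i$ differs from $M(i,i)$ by half the net flow of $s$ out of $i$, which is zero. Thus $-M$ is the generator of a Markov chain killed at $o$.

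The directed matrix-tree theorem \cite{Ch} states that $\det M=\sum_T\prod_{e\in T}w_e^\pm$. Hence $\det M\prod_er_e=\cZ(s)$. Finally, every term of $\cZ$ is the Laplace transform of a positive measure on $\RR^E$. So is their sum, and $\log\cZ$ is convex.\qed

\section{Spectral Gap inequality for the dual measure.}\label{secP}
For fixed $s$, consider a random pair $(T,\xi)$. The tree $T$ has probability proportional to $\prod_{e\in T}w_e^\pm$. Given $T$, we put $\xi_e=\pm t_e/2$ for $e\in T$. The other $\xi_e$ are independent, with density $e^{s_e\xi}/r_e$ on $[-t_e/2,t_e/2]$. Write $\mathbf P_s$ for this law and $\langle\cdot\rangle_s$ for its expectation. The potential $U=\frac\kappa2\|s\|^2+\log\cZ$ satisfies
\begin{align}
\partial_hU&=\sum_eh_e\big(\kappa t_es_e+\langle\xi_e\rangle_s\big),\label{force}\\
\partial_h^2U&\geq\Var_{\mathbf P_s}\Big(\sum_eh_e\xi_e\Big)\geq\sum_e\mathbf P_s(e\notin T)\,(\log r_{t_e})''(s_e)\,h_e^2 .\label{hess}
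\end{align}
The last step is obtained by conditioning on $T$.

\begin{lemma}\label{lemForce}
For $s\in\cS$ and $e\in E$ we have $s_e\langle\xi_e\rangle_s\geq t_e|s_e|/2-1-\rho/t_e$.
\end{lemma}
\begin{proof}
Reversing $e$ if necessary, we may assume $s_e>0$. Let $i=e^+$, and let $B$ be the event that $T$ traverses $e$ from $e^+$ to $e^-$. It is empty if $i=o$. Otherwise, deleting $e$ from a tree in $B$ leaves a forest with roots $o$ and $i$. By the matrix-tree theorem, the total weight of such forests is the minor of $M$ at $(i,i)$. Hence $\mathbf P_s(B)\leq w_e^-M^{-1}(i,i)$.

Since $\cosh(ts/2)/r_t(s)\geq1/t$, the vector $u=M^{-1}\delta_i$ satisfies $u_i=u\cdot Mu\geq u_i^2/\rho$. So $\mathbf P_s(B)\leq\rho s_e/(e^{t_es_e}-1)$.

The variable $t_e/2-\xi_e$ equals $t_e$ on $B$ and vanishes on the rest of $\{e\in T\}$. On $\{e\notin T\}$ it has conditional mean at most $1/s_e$. The lemma follows from $x^2\leq e^x-1$ for $x\geq0$.
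\end{proof}

For the rest of the section the graph is that of $\nu_\Lambda$ with $m>0$, and constants depend only on $n,m,J,\kappa$. Let $E'$ be the set of lattice edges. The values $(s_e)_{e\in E'}$ are free coordinates on $\cS$, because the flow $s_i$ on the mass edge at $i$ equals the net flow out of $i$ along $E'$. The norm $\|s\|$ is equivalent to the Euclidean norm of these coordinates, uniformly in $\Lambda$. We may therefore use the Euclidean gradient in these coordinates.

The bound \eqref{hess} degenerates where $s$ is large. The following estimate, in the spirit of the U-bounds of \cite{H-Z}, compensates for this.

\begin{lemma}\label{lemU}
There are constants $C$ and $C_1$ such that, for every $e_0\in E'$ and $g\in C_c^\infty(\cS)$,
$$Pg^2\leq C\,P|\nabla g|^2+C\,P(g^2\mathbf 1_{\Omega(e_0)}).$$
Here $\Omega(e_0)$ is the set where $|s_e|\leq C_1$ for all edges $e$ which share with $e_0$ an endpoint in $\Lambda$.
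\end{lemma}
\begin{proof}
Identify the lattice edges with their midpoints in $\RR^n$. For sites and edges put $\eta_x=e^{-\delta|x-e_0|}$, with $0<\delta\leq1$. Let $h=h(s)\in\cS$ have coordinates $h_e=\eta_es_e$, $e\in E'$. On the mass edge at $i$,
$$|h_i-\eta_is_i|\leq\delta\sum_{e\in E',\,e\ni i}\eta_e|s_e|\qquad\text{and}\qquad |s_i|\leq\sum_{e\in E',\,e\ni i}|s_e| .$$
From \eqref{force}, Lemma \ref{lemForce} and $|\xi_e|\leq t_e/2$ we obtain
$$\partial_hU\geq\Big(\frac1{2J}-C\delta\Big)\sum_{e\in E'}\eta_e\big(|s_e|+\kappa s_e^2\big)-C\sum_{e\in E'}\eta_e ,$$
with $C$ independent of $\delta$. Fix $\delta$ so that $C\delta\leq1/(4J)$. Then $\sum\eta_e$ is bounded uniformly in $\Lambda$.

Let $N=(1+\sum_{E'}\eta_e^2s_e^2)^{1/2}$ and $Y=h/N$. We have $|Y|\leq1$, $\operatorname{div}Y\leq\sum\eta_e/N$ and $N\leq1+\sum\eta_e|s_e|$. Hence $\partial_YU-\operatorname{div}Y\geq c-C/N$, and integration by parts gives
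$$P\big(g^2(c-C/N)\big)\leq2P(g\,\partial_Yg)\leq\frac c2Pg^2+\frac2cP|\nabla g|^2 .$$
The contribution of $C/N$ on $\{N>4C/c\}$ is at most $\frac c4Pg^2$. On $\{N\leq4C/c\}$ the flows on the edges adjacent to $e_0$ are bounded, including those on the mass edges. This proves the lemma.
\end{proof}

\noindent\textit{\textbf{Proof of Proposition \ref{prpP}.}} Let $e\in E'$ and $s\in\Omega(e)$. Suppose that $T$ leaves a site $i$ through $e$, and replace $e$ by the mass edge at $i$. The result is a spanning tree directed towards $o$ which avoids $e$. For each $i$ this map is injective. It changes the weight by a ratio of two rates, which is bounded above and below on $\Omega(e)$. Hence $\mathbf P_s(e\notin T)\geq c$ on $\Omega(e)$. Since $(\log r_t)''$ is continuous and positive, \eqref{hess} gives
$$\partial_h^2U\geq c\sum_{e\in E'}\mathbf 1_{\Omega(e)}h_e^2 .$$

Let $\mathcal L=\Delta-\nabla U\cdot\nabla$ and $f\in C_c^\infty(\cS)$. We use the integrated Bochner formula one component at a time, as in \cite{He}, and apply Lemma \ref{lemU} to $g=\partial_ef$:
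$$P(\mathcal Lf)^2\geq\sum_{e\in E'}P\big(|\nabla\partial_ef|^2+c\,\mathbf 1_{\Omega(e)}(\partial_ef)^2\big)\geq c'P|\nabla f|^2 .$$
This inequality is equivalent to the Spectral Gap inequality with constant $1/c'$ (see \cite[Section 4.8]{B-G-L}).\qed

\section{Proof of Proposition \ref{prpMu}.}\label{secMu}
We return to an arbitrary graph. For $s\in\cS$ and $f,g\in H$ we have $\int s(fg)'=0$, so $K_s$ is antisymmetric on $H$. Thus $R_s=(1+K_s)^{-1}$ is a contraction, and
$$S_s:=(1+K_s^TK_s)^{-1}=\tfrac12(R_s+R_{-s}).$$
For $f\in C(\Gamma)$ let $A_f:\cS\to H$ be the map $s\mapsto K_sf$.

\begin{lemma}\label{lemHS}
For $s\in\cS$ and $f\in H$ we have $\|K_s\|_\HS^2\leq\rho\|s\|^2$ and $\|A_f\|_\HS^2\leq\rho|f|^2$.
\end{lemma}
\begin{proof}
Let $(g_k)$ be an orthonormal basis of $H$, so that $\sum_kg_k(x)^2=G(x,x)\leq\rho$. Let $(s^l)$ be an orthonormal basis of $\cS$. Both $(g_l')$ and $(s^l)$ are orthonormal in $L^2(\Gamma)$. Bessel's inequality gives
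$$\sum_{k,l}\Big(\int s\,g_kg_l'\Big)^2\leq\sum_k\int s^2g_k^2\leq\rho\|s\|^2,\qquad \sum_{k,l}\Big(\int s^lg_kf'\Big)^2\leq\sum_k\int g_k^2f'^2\leq\rho|f|^2 .\qedhere$$
\end{proof}

\noindent\textbf{The Spectral Gap inequality.} Under $\pi(\cdot|s)$, the path $a$ is centred Gaussian with Cameron-Martin norm $(|g|^2+|K_sg|^2)^{1/2}$. The Gaussian inequalities (see \cite{Bo}) give
\begin{equation}\label{cond}
\Var(f|s)\leq\pi(|Df|^2\,|\,s),\qquad \Ent(f^2|s)\leq2\pi(|Df|^2\,|\,s).
\end{equation}
Put $Y=K_sa$. Given $s$, it has covariance $K_sS_sK_s^T\leq1$. We differentiate \eqref{pi} in a direction $h\in\cS$, and apply Gaussian integration by parts to the factor $K_ha$:
\begin{equation}\label{sweep}
\partial_h\,\pi(f|s)=-\Cov\big(f,\langle K_ha,Y\rangle\,\big|\,s\big)=-\pi\big(\langle K_hS_sDf,Y\rangle\,\big|\,s\big).
\end{equation}
By Lemma \ref{lemHS}, $\pi(|K_h^TY|^2\,|\,s)\leq\rho\|h\|^2$. Hence $\|\nabla\pi(f|s)\|^2\leq\rho\,\pi(|Df|^2\,|\,s)$. Together with \eqref{cond} this gives
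$$\Var_\mu(f)=P\Var(f|s)+\Var_P\big(\pi(f|s)\big)\leq(1+\rho C_P)\,\mu|Df|^2 .$$

\noindent\textbf{The Log-Sobolev inequality.} Let $\kappa>0$. By Proposition \ref{prpDual} and the Bakry-\'Emery criterion, $P$ satisfies the Spectral Gap inequality with constant $1/\kappa$ and the Log-Sobolev inequality with constant $2/\kappa$. Applying \eqref{sweep} to $f^2$ and using the Cauchy-Schwarz inequality, we get
$$\big\|\nabla\pi(f^2|s)^{1/2}\big\|^2\leq\pi\big(\|A_w^TY\|^2\,\big|\,s\big),\qquad w=S_sDf .$$
The decomposition of the entropy and \eqref{cond} now give
\begin{equation}\label{entsplit}
\Ent_\mu(f^2)\leq2\mu|Df|^2+\frac2\kappa\,\pi\|A_w^TY\|^2 .
\end{equation}

The factor $Y$ is unbounded, so we estimate the last term by conditioning on $a$ instead of $s$. Then $Df$ is a fixed vector, and $s=B\xi$, where $B=(\kappa+A_a^TA_a)^{-1/2}$ and $\xi=\sum_l\xi_ls^l$ is a standard Gaussian vector in $\cS$. Moreover $Y=W\xi$, where $W=A_aB$ is a contraction. For $q\in H$ we have $\partial_hR_sq=-R_sA_{R_sq}h$. Since $\|B\|^2\leq1/\kappa$, Lemma \ref{lemHS} yields
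$$|w|\leq|Df|,\qquad\sum_l|\partial_{\xi_l}w|^2\leq\lambda|Df|^2 .$$

Let $N=A_w^TW$, so that $A_w^TY=N\xi$, and let $\tau=\sum_l(\partial_{\xi_l}N)s^l$. The $L^2$ bound for the Gaussian divergence, which follows from two integrations by parts, gives
$$\EE\|N\xi-\tau\|^2\leq\EE\|N\|_\HS^2+\EE\sum_l\|\partial_{\xi_l}N\|_\HS^2\leq\rho(1+\lambda)|Df|^2 .$$
For $h\in\cS$ with $\|h\|=1$,
$$\langle\tau,h\rangle=\sum_l\langle\partial_{\xi_l}w,K_h^TWs^l\rangle\leq\sqrt\lambda\,|Df|\,\|K_h\|_\HS\leq\sqrt{\lambda\rho}\,|Df| .$$
Hence $\pi(\|A_w^TY\|^2\,|\,a)\leq2\rho(1+2\lambda)|Df|^2$. Inserting this in \eqref{entsplit} gives the constant $2+4\lambda(1+2\lambda)\leq2(1+2\lambda)^2$.\qed

\section{Proof of Proposition \ref{prpBack}.}\label{secBack}
Given the path $a$, the vector $(b,\zeta)$ is centred Gaussian under $\tilde\nu$, with density proportional to $e^{-\cQ/2}$, where
$$\cQ=\sum_e\Big(\frac{(\nabla_eb)^2}{t_e}+\frac{y_e^2}{v_e}\Big)=\sum_e\binom{\nabla_eb}{\nabla_e\zeta}\cdot\Sigma_e^{-1}\binom{\nabla_eb}{\nabla_e\zeta},\qquad \Sigma_e=\int_e\begin{pmatrix}1&a\\a&a^2+\kappa\end{pmatrix}.$$
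Define linear functions of $(b,\zeta)$ by $(\alpha_e,j_e)=\Sigma_e^{-1}(\nabla_eb,\nabla_e\zeta)$.

By Thomson's principle, $\cE(F)$ is the quadratic form dual to $\cQ$, evaluated at $(\partial_bF,\partial_\zeta F)$. The minimizer $(\beta^*,\iota^*)$ is the value of $(\alpha,j)$ at the vector obtained by applying the covariance matrix to $(\partial_bF,\partial_\zeta F)$. In particular, the Gaussian Spectral Gap inequality gives
\begin{equation}\label{condvar}
\Var(F|a)\leq\tilde\nu(\cE(F)\,|\,a).
\end{equation}

\begin{lemma}\label{lemSweep}
On the set where all $v_e>0$, the function $\bar F(a)=\tilde\nu(F|a)$ satisfies
$$|D\bar F|^2\leq2\,\tilde\nu\big(G[\partial_aF+b\,\partial_\zeta F]+\rho\|\iota^*\|^2\,\big|\,a\big).$$
\end{lemma}
\begin{proof}
Since $\int_e(\alpha_e+j_ea)=\nabla_eb$, there is $\hat b\in H$ with vertex values $b$ and derivative $\alpha_e+j_ea$ on $e$. It is linear in $(b,\zeta)$, and $\hat b(x)^2\leq\rho|\hat b|^2\leq\rho\cQ$. Consequently $\tilde\nu(\hat b(x)^2\,|\,a)\leq\rho$ for all $x\in\Gamma$.

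The derivative of $-\cQ/2$ with respect to $a$, in a direction $h\in H$, is $\sum_ej_e\int_eh\hat b'$. Therefore
\begin{equation}\label{dF}
\partial_h\bar F=\tilde\nu\Big(\sum_ih(i)\,\partial_{a_i}F\,\Big|\,a\Big)+\Cov\Big(F,\sum_ej_e\int_eh\hat b'\,\Big|\,a\Big).
\end{equation}
Gaussian integration by parts, applied to the factors $j_e$, turns the covariance into $\tilde\nu(\int_\Gamma\iota^*h\hat b'\,|\,a)$. Since $\iota^*$ has source $\partial_\zeta F$,
$$\int_\Gamma\iota^*h\hat b'=\sum_ih(i)\,b_i\,\partial_{\zeta_i}F-\int_\Gamma\iota^*\hat b\,h' .$$
The sums over $i$ together are at most $|h|\,G[\partial_aF+b\,\partial_\zeta F]^{1/2}$ in absolute value. For the remaining term, the Cauchy-Schwarz inequality gives
$$\Big|\tilde\nu\Big(\int_\Gamma\iota^*\hat b\,h'\,\Big|\,a\Big)\Big|^2\leq\rho\,|h|^2\,\tilde\nu(\|\iota^*\|^2\,|\,a).\qedhere$$
\end{proof}

The energy $\cE(F)$ controls $\sum_e v_e\iota_e^{*2}$. For $\kappa=0$ the resistance $v_e$ can be small, and the optimal flow is then attracted to $e$. The next lemma shows that this costs only a constant.

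\begin{lemma}\label{lemFlow}
We have $\tilde\nu\|\iota^*\|^2\leq C_0\,\tilde\nu\,\cE(F)$, with $C_0$ as in Proposition \ref{prpBack}.
\end{lemma}
\begin{proof}
For $\kappa>0$ this follows from $v_e\geq\kappa t_e$. Let $\kappa=0$ and fix $e$. Condition on the spins, on $\bar a_e$, and on the path outside $e$. All the data in \eqref{energy} are then fixed, except $v=v_e$.

We claim that $v^2\iota_e^{*2}$ is nondecreasing in $v$. This is clear if the source determines $\iota_e$. Otherwise, minimizing first over the other flow variables leaves $v\iota_e^2+R(\iota_e-\iota_0)^2$ plus a constant, where $R\geq0$ and $\iota_0$ do not depend on $v$. Thus $\iota_e^*=R\iota_0/(R+v)$, which proves the claim. It follows that $\psi(v)=v^2\iota_e^{*2}e^{-y_e^2/2v}$ is nondecreasing.

Let $\EE$ denote expectation under $\gamma$, given the vertex values and $\bar a_e$. By \eqref{ext}, the conditional expectations of $v\iota_e^{*2}$ and $\iota_e^{*2}$ under $\tilde\nu$ are the same multiple of $\EE(v^{-3/2}\psi)$ and $\EE(v^{-5/2}\psi)$. Chebyshev's inequality for the two nondecreasing functions $v$ and $\psi$, with the weight $v^{-5/2}$, gives
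$$\EE(v^{-5/2}\psi)\leq\frac{\EE v^{-5/2}}{\EE v^{-3/2}}\ \EE(v^{-3/2}\psi).$$
It remains to bound the ratio by $C/t_e^2$. By Brownian scaling we may take $t_e=1$.

We have $v=\|X+x\|_2^2$ in $L^2[0,1]$, where $X$ is a Brownian bridge conditioned to have integral zero, and $x$ is determined by the conditioning. The Gaussian vector $X$ has infinite dimensional support, so $\|X\|_2$ has negative moments of all orders. Anderson's inequality (see \cite{Bo}) states that translation does not increase the Gaussian measure of a centred ball. Hence $\EE v^{-5}\leq\EE\|X\|_2^{-10}<\infty$, and
$$\EE(v^{-5/2};\,v<1)\leq C\,\mathbb P(\|X\|_2>\|x\|_2-1)^{1/2}\leq Ce^{-c\|x\|_2^2}.$$
On the other hand, $\EE v^{-3/2}\geq(\EE v)^{-3/2}\geq c(1+\|x\|_2)^{-3}$, and $v^{-5/2}\leq v^{-3/2}$ on $\{v\geq1\}$. So the ratio is bounded uniformly in $x$.
\end{proof}

We now finish the proof. By \eqref{dF}, $\bar F$ is $C^1$ with bounded derivative on any set where the $v_e$ are bounded below. Indeed $v_ej_e^2$ and $|\hat b|^2$ are at most $\cQ$, whose conditional mean is $2(|V|-1)$. So $\bar F\in\mathcal C$ if $\kappa>0$.

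If $\kappa=0$, apply the hypothesis to $\bar F\prod_e\chi(v_e/\epsilon)$, where $\chi:\RR\to[0,1]$ is smooth, vanishes below $1$ and equals $1$ above $2$. The density of $\mu$ with respect to $\gamma$ is at most $C\prod_{e\notin T}v_e^{-1/2}$ for any spanning tree $T$. Since $v_e$ has all negative moments under $\gamma$, we get $\mu(v_e<2\epsilon)=O(\epsilon^k)$ for every $k$. The terms with a derivative of $\chi$ therefore vanish as $\epsilon\to0$.

In both cases $\Var_\mu(\bar F)\leq C_\mu\,\mu|D\bar F|^2$. Inequality \eqref{back} follows from
$$\Var_\nu(F)=\mu\Var(F|a)+\Var_\mu(\bar F),$$
together with \eqref{condvar} and Lemmas \ref{lemSweep} and \ref{lemFlow}.\qed

\section{Proof of Theorem \ref{thmNo}.}\label{secNo}
Hebisch and Zegarlinski \cite{H-Z} showed that (LS2) fails for phases built from a smooth homogeneous norm, because the sub-gradient of such a norm vanishes along a ray. Here the same obstruction is created by the interaction. Let
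$$\cH(\sigma)=\frac m2\sum_{i\in\Lambda}d(\sigma_i)^2+\frac J2\sum_{\{i,j\}}d(\sigma_i,\sigma_j)^2,$$
where the second sum runs over the edges in \eqref{spec} and the boundary spins are the identity.

\begin{lemma}\label{lemCrit}
If $J/m$ is large enough, there are $g,g'\in\HH$, with $g$, $g'$ and $g^{-1}g'$ off the $z$-axis, at which both sub-gradients of
$$\frac m2d(g)^2+\frac m2d(g')^2+nJ\,d(g,g')^2$$
vanish.
\end{lemma}
\begin{proof}
For $\theta\in(0,\pi)$ and small $\ell>0$, let $c:[-\ell,\ell]\to\HH$ be the horizontal curve with $c(0)=(1,0,0)$ and
$$c'(\tau)=-\sin(\theta\tau/\ell)X_1+\cos(\theta\tau/\ell)X_2 .$$
Put $g=c(-\ell)$ and $g'=c(\ell)$. The curve turns by $2\theta<2\pi$. So $d(g,g')=2\ell$, the point $g^{-1}g'$ is off the axis, and $\nabla_gd(g,g')=-(\sin\theta,\cos\theta)$. The isometric automorphism $(a,b,z)\mapsto(a,-b,-z)$ exchanges $g$ and $g'$. It is therefore enough to make the sub-gradient in $g$ vanish.

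The vector $\Phi(\theta,\ell)=d(g)\nabla d(g)$ is smooth up to $\ell=0$, where it equals $(1,0)$. With $\epsilon=m/(4nJ)$ and $\ell=\epsilon r$, the equation to be solved is
$$r(\sin\theta,\cos\theta)=\Phi(\theta,\epsilon r).$$
For $\epsilon=0$ it has the nondegenerate solution $(r,\theta)=(1,\pi/2)$. The implicit function theorem gives a solution for all small $\epsilon>0$.
\end{proof}

Let $\sigma^*$ equal $g$ on the even sites of the cube $\Lambda$ and $g'$ on the odd ones. Then $\cH(\sigma^*)\geq cL^n$, and $\nabla_i\cH(\sigma^*)=0$ whenever all the neighbours of $i$ lie in $\Lambda$.

For a configuration $\sigma$, put $r_i=d(\sigma_i^*,\sigma_i)$. The horizontal part of $(\sigma_i^*)^{-1}\sigma_i$ has length at most $r_i$, and its central part is $O(r_i^2)$. Consider a term of $\cH$ and its first order expansion at $\sigma^*$ in these horizontal parts. They differ by at most $C\sum r_i^2$, summed over the sites of that term. This follows from Taylor's formula when the $r_i$ are small, and from the triangle inequality otherwise. The linear terms cancel except at $O(L^{n-1})$ sites. With $r^2=L^{n-1}$ we conclude that
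\begin{equation}\label{flat}
|\cH(\sigma)-\cH(\sigma^*)|\leq C_2r^2\qquad\text{whenever}\quad\sum_ir_i^2\leq r^2,
\end{equation}
where $C_2$ does not depend on $L$.

Fix $L$ and let $R$ be large. Put
$$\Theta(\sigma)=\Big(\sum_id(\delta_R\sigma_i^*,\sigma_i)^2\Big)^{1/2},\qquad B=\{\Theta\leq Rr\},\qquad B'=\{\Theta\leq Rr/4\}.$$
By \eqref{leandre} and \eqref{flat}, for all sufficiently large $R$,
$$\nu_\Lambda(B)\leq e^{-R^2(cL^n-2C_2r^2)},\qquad\nu_\Lambda(B)\leq e^{3C_2R^2r^2}\nu_\Lambda(B').$$
Let $k=3C_2Rr$ and $F=(e^{-k\Theta}-e^{-kRr})_+$. This function is Lipschitz with compact support, so the Log-Sobolev inequality applies to it by approximation. On $B'$ we have $F\geq\frac12e^{-kRr/4}$. Hence
$$e^{-2kRr}\nu_\Lambda(B)\leq e^{-kRr}\nu_\Lambda(B')\leq4\nu_\Lambda F^2 .$$
Since $\sum_i|\nabla_i\Theta|^2\leq1$ almost everywhere,
$$\sum_i\nu_\Lambda|\nabla_iF|^2\leq2k^2\big(\nu_\Lambda F^2+e^{-2kRr}\nu_\Lambda(B)\big)\leq10k^2\,\nu_\Lambda F^2 .$$
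As $F$ is supported in $B$, Jensen's inequality gives $\Ent_{\nu_\Lambda}(F^2)\geq\nu_\Lambda(F^2)\log(1/\nu_\Lambda(B))$. Therefore
$$C_{LS}\geq\frac{cL^n-2C_2L^{n-1}}{90\,C_2^2L^{n-1}},$$
which proves the theorem.\qed

\section{Conclusion.}
For heat kernel interactions, the Fourier transform of the Gibbs measure in the central variables is log-concave on every finite graph. This replaces the weak coupling assumption made in \cite{Pa}, \cite{I-P1} and \cite{BD-Q-Z-Z}. With a positive mass it gives the weighted Spectral Gap inequality \eqref{SG} in every dimension. For elliptic kernels it also gives the Log-Sobolev inequality \eqref{LS} for one horizontal coordinate field, including the massless case when $n\geq3$. No inequality is assumed for the conditional measures or for the marginals. Theorem \ref{thmNo} shows that, for the hypoelliptic kernel, a volume independent (LS2) with the sub-gradient does require a restriction on the coupling.

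Several questions are left open. We do not know whether the central term in \eqref{SG} can be removed, or whether the entropy of a general function is controlled by the right hand side of \eqref{SG}. The constants of Theorem \ref{thmLS} diverge as $\kappa\to0$, so for the massless hypoelliptic model in dimension $n\geq3$ we obtain a Gibbs measure but no coercive inequality. Finally, Corollary \ref{cor} concerns limits with identity boundary conditions, and we have not proved that the Gibbs measure is unique.

\end{document}
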